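# Scale-free planning with few saved states: the price of the reset condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning with deterministic dynamics and discounted rewards when the planner cannot jump to an arbitrary state. For branching factor $\kappa=1$, Bartlett, Gabillon, Healey, and Valko obtain simple regret $\rho^{\tilde\Omega(n)}$ with free access to states and $\rho^{\tilde\Omega(\sqrt n)}$ with resets only. We prove that the square root is unavoidable and determine the rates between these two models. With $k$ copies of the simulator, the minimax regret is $\rho^{\Theta((n/C)^{k/(k+1)})}$ once the number $C$ of near-optimal nodes per depth exceeds a constant multiple of $k$. For $\kappa>1$, the budget loses exactly a $k$-times iterated logarithm. We also give a deterministic scale-free planner that matches the lower bound for $\kappa=1$ up to logarithmic factors, without knowing the smoothness, the range of the rewards, or $C$.

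## 1 Introduction

We consider a planner that has $n$ calls to a simulator and must then recommend a first action. Optimistic planners such as OPD (Hren & Munos, 2008) may resume the simulation from any state they have met. This requires a snapshot of the simulator for each such state, for instance the internal state of an emulator or a physics engine (Mhammedi & Cohan, 2026). Without snapshots, a state can only be recovered by replaying its actions from the start.

Bartlett et al. (2019) analyze both extremes and call the second one the *reset condition*. When $\kappa=1$, which they argue is the common case, their guarantee drops from about $\nu\rho^{n/(C\log n)}$ to about $\nu\rho^{\sqrt{n/(C\log n)}}$. They prove no lower bound. One could hope that a better planner avoids this loss, or that a single snapshot near the end of the best path repairs it. We show that neither is possible. Table 1 gives the rates for a planner with $k$ simulators, that is, one running simulator and $k-1$ snapshots.

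| Access | $\kappa=1$ | $\kappa>1$ |
|---|---|---|
| resets only, $k=1$ | $\nu\rho^{\Theta((n/C)^{1/2})}$ | $\Theta(\nu(n/\log n)^{-\chi})$ |
| one snapshot, $k=2$ | $\nu\rho^{\Theta((n/C)^{2/3})}$ | $\Theta(\nu(n/\log\log n)^{-\chi})$ |
| $k$ simulators | $\nu\rho^{\Theta((n/C)^{k/(k+1)})}$ | $\Theta(\nu(n/\log^{(k)}n)^{-\chi})$ |
| free access (OPD) | $\nu\rho^{\Omega(n/C)}$ | $O(\nu n^{-\chi})$ |

*Table 1. Simple regret for fixed $k$ and large $n$, under the conditions of Theorems 1 and 2. Here $\chi=\log(1/\rho)/\log\kappa$, and $\log^{(k)}$ is the $k$-times iterated logarithm.*

**Our contributions.** We show that

- the first three rows of Table 1 are the minimax rates, even for randomized planners (Theorems 1 and 2);
- a scale-free planner attains the rate for $\kappa=1$ up to logarithmic factors, uniformly in $C$ (Theorem 3);
- for fixed $C$, these logarithms can be removed, even under small noise (Theorem 4);
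- for $\rho<1/3$, the exponent is linear in $n$ exactly when $k\ge C-1$.

Earlier lower bounds for planning (Bubeck & Munos, 2010) and for hierarchical optimization (Fiegel et al., 2020) do not vary the number of stored states. The closest work is on checkpointing and pebbling, which we discuss in Section 3.

## 2 Background

### 2.1 The planning tree

We use the setting of Bartlett et al. (2019). The action set is $A=\{0,\dots,K-1\}$ with $K\ge2$. The dynamics are deterministic, the discount factor $\gamma$ is known, and the mean rewards are nonnegative and bounded. Rewards are noiseless except in Section 6.

A node $a$ is a finite sequence of actions, and $h(a)$ is its depth. Let $u(a)$ be the discounted sum of mean rewards along $a$. Let $v(a)$ be the best value of an infinite sequence that starts with $a$, and let $v^\star=v(\emptyset)$. We fix an optimal infinite sequence and write $a^\star_t$ for its prefix of length $t$. The simple regret of a recommended action $a(n)$ is $r_n=v^\star-v(a(n))$.

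**Definition 1.** Let $\nu>0$, $0<\rho\le\gamma<1$, $1\le\kappa\le K$, and let $C$ be a positive integer. A node $a$ is *near-optimal* if $u(a)\ge v^\star-3\nu\rho^{h(a)}$. The class $\mathcal P(\nu,\rho,\kappa,C)$ contains the problems in which

1. $v(a)\le u(a)+\nu\rho^{h(a)}$ for every node $a$, and
2. every depth $h$ has at most $C\kappa^h$ near-optimal nodes.

These are the smoothness condition and the branching factor $\kappa^u$ of Bartlett et al. (2019). We write $d$ for the largest integer such that $3\rho^d\ge1$. In particular, $d=0$ when $\rho<1/3$.

### 2.2 Planning with $k$ simulators

The planner has $k$ simulators, which start at the root. At no cost, it may reset a simulator to the root or overwrite it with a copy of another one. At unit cost, it may *step* a simulator from a node to one of its children.

A node is *opened* when a simulator occupies it. The planner then observes the rewards of its $K$ actions, and we say that its children are *seen*. The root also counts as seen. A *frontier* node is seen but not yet opened. Computation and memory for observations are unlimited.

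The case $k=1$ includes the reset condition, where opening $a$ costs $h(a)$. With unlimited $k$, each opening costs one step.

We denote by $n_k(H)$ the smallest budget with which some planner, possibly randomized and aware of the class, guarantees $\mathbb E r_n\le\nu\rho^H$ on all of $\mathcal P(\nu,\rho,\kappa,C)$.

Our planners recommend the first action of a seen nonroot node with the largest $u$. If they have seen $a^\star_H$, then $r_n\le v^\star-u(a^\star_H)\le\nu\rho^H$.

## 3 Pebbling vs. planning

Trading stored states for recomputation is a classical idea (Griewank, 1992). On a one-way list of length $H$, backward steps can be supported in time $O(kH^{1/k})$ with $O(k)$ pebbles, and there is a nearly matching lower bound (Ben-Amram & Petersen, 1999). Matias & Porat (2003) improve the construction and extend it to trees. Our nested checkpoints come from this literature. Karp et al. (1986) and Borst et al. (2023) study best-first search by an agent that walks both up and down a tree with given keys.

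These results do not determine the regret. A lower bound on backward steps assumes that the steps are requested, whereas a planner chooses which nodes to open and in what order. An upper bound for best-first search assumes valid keys, whereas a scale-free planner has no upper bounds on the values.

We handle the first difficulty with two lemmas and the second in Section 5. The first lemma gives trees that are expensive to visit *in every order*. A *full subtree* of a tree consists of a node and all its descendants in that tree.

**Lemma 1.** *Let $\mathcal T$ be a finite tree with the same root as the planning tree, and let $q>0$. Let $\mathcal G_0$ be its set of leaves, and let each of $\mathcal G_1,\dots,\mathcal G_k$ be a family of disjoint full subtrees. Suppose that, for $1\le j\le k$, every member of $\mathcal G_{j-1}$*

- *has at most $m_{j-1}$ leaves, and*
- *lies in a member of $\mathcal G_j$ whose root is at least $q\,m_{j-1}$ edges above its own root.*

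*Then opening $V$ distinct leaves with $k$ simulators takes at least $qV$ steps.*

The second lemma forces the planner to visit the leaves. Set $\eta=(1-3\rho^{d+1})/2\in(0,1/2)$, and let $g$ be the least integer with $4\rho^g<\eta$. Note that $g>d$.

A *skeleton* is a finite prefix-closed tree whose nonroot nodes all start with action $1$. Its *padded width* $w_t$ is its number of nodes at depth $t$ after every leaf has been prolonged by $g-1$ copies of action $0$.

**Lemma 2.** *Let a skeleton have depth between $1$ and $H-g$, and suppose that $K^d(1+w_t)\le C\kappa^t$ for all $t$. If $n$ steps with $k$ simulators can open at most half of its leaves, then $n_k(H)>n$.*

Both lemmas are proved in Appendix A.

## 4 Deterministic rewards, known smoothness

Fix a depth $H\ge2$ and integers $1=L_0,L_1,\dots,L_k$, each dividing the next, with $L_k\ge H$. We only open nodes of depth less than $H$.

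The *cuts of level $j$* are the depth $0$ and the positive depths $H-iL_j$ with $i\ge1$. A *$j$-block* consists of a node at such a cut, called its *top*, and its descendants strictly above the next cut of level $j$, or strictly above depth $H$ if there is no next cut. The $0$-blocks are single nodes, and there is one $k$-block.

The search in Figure 1 uses a total order on the nodes of depth less than $H$. Parents must precede their children, and the planner must be able to compare any two seen nodes.

> **Repeat** $\mathrm{Round}_k$ on the $k$-block.
>
> $\mathrm{Round}_j(X)$, where $j=k$ or simulator $j+1$ is at the top of the $j$-block $X$:
>
> 1. If $X$ has no frontier node, return.
> 2. Let $Y$ be the $(j-1)$-block containing the first frontier node of $X$.
> 3. Reset or copy simulator $j$ to the top of $X$, and walk it to the top of $Y$.
> 4. If $j\ge2$, call $\mathrm{Round}_{j-1}(Y)$ exactly $L_j/L_{j-1}$ times.

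*Figure 1. Nested best-first search.*

For a set $S$ of nodes, let $Z_j(S)$ be the number of its nodes at cuts of level $j$.

**Lemma 3.** *Every initial segment $S$ of the order is opened within $k\sum_{j=1}^kL_jZ_{j-1}(S)$ steps.*

Lemmas 1–3 give the minimax budgets. The proofs are in Appendix B.

**Theorem 1 (Bounded width).** *Let $\kappa=1$. There is $c=c(K,\rho)>0$ such that, for all $k\ge1$, $C\ge(k+2)K^d$, and $H\ge(k+\log C)/c$,*
$$\frac{c}{k^2}\,C H^{1+1/k}\ \le\ n_k(H)\ \le\ 4k^2\,C H^{1+1/k}.$$

**Theorem 2 (Exponential width).** *Let $1<\kappa\le K$ and $C\ge2K^d$. As $H\to\infty$ with all other parameters fixed,*
$$n_k(H)=\Theta\big(\kappa^H\log^{(k-1)}H\big),\qquad\text{where }\log^{(0)}H=H.$$

Solving for $H$ gives Table 1.

**On the reset condition.** For $k=1$ and $\kappa=1$, the exponent in Theorem 2 of Bartlett et al. (2019) can be improved by a factor of order $\sqrt{\log n}$, and no further. For $\kappa>1$, resets preserve the polynomial rate, as they observe. At the minimax level, however, resets cost a factor $\log n$ of the budget, and no fixed number of snapshots reduces this cost to a constant.

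**How many states must be stored.** Suppose we want a budget of $CH(\log H)^{O(1)}$, which is the free-access budget up to logarithms. In the range of Theorem 1, this requires $k=\Omega(\log H/\log\log H)$. Conversely, $k=\lceil\log H/\log\log H\rceil$ suffices, however large $C$ is. The next section shows that it also suffices for a scale-free planner.

## 5 Deterministic rewards, unknown smoothness

A *tolerance* is a positive nonincreasing sequence $\tau=(\tau_0,\dots,\tau_H)$. It defines the key
$$B(a)=\min\{u(y)+\tau_{h(y)}:\ y\text{ is a prefix of }a\},$$
where the prefixes include the root and $a$ itself. We order nodes by decreasing key, breaking ties by increasing depth and then lexicographically. The upper bounds of Section 4 use $\tau_t=\nu\rho^t$.

Trying every plausible tolerance is too expensive. To approximate $\nu\rho^H$ within a constant factor, we need $\log\rho$ to precision $1/H$. We instead build a test that either succeeds or *certifies the direction in which $\tau$ is wrong*. We then apply the halving algorithm (Littlestone, 1988).

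Fix a positive integer $W<K^{H-1}$. For $s<H$, let $\zeta_s$ be the $(W+1)$-th largest key at depth $s$ of the whole tree, with $\zeta_s=-\infty$ if $K^s\le W$. Put
$$\theta_t=\max_{s\le t}\zeta_s,\qquad\theta^\star=\theta_{H-1}.$$
Let $\varepsilon=\tau_H/16$, let $J$ be the least integer with $\varepsilon(17/16)^J\ge\tau_0$, and define the grid
$$\Gamma=\{-\infty,\theta^\star\}\cup\{\theta^\star-\varepsilon(17/16)^j:0\le j\le J\}.$$
Let $\phi_t$ be the smallest point of $\Gamma$ that is at least $\theta_t$.

> 1. Compute $\phi_0,\dots,\phi_{H-1}$. Open all nodes $a$ with $h(a)<H$ and $B(a)>\phi_{h(a)}$.
> 2. If a seen node $a$ has a prefix $y$ with $u(a)>u(y)+\tau_{h(y)}$, **return** *too small at $h(y)$*.
> 3. Let $M_t$ be the largest $u$ seen at depth at most $t$. Call $t<H$ *crowded* if $M_t\le\phi_t+\frac35\tau_t$.
> 4. If some depth is crowded, **return** *too large at* the first such depth. Otherwise **return** *done*.

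*Figure 2. Testing a tolerance.*

### 5.1 Analysis of the test

**Lemma 4.** *Step 1 can be performed with $k$ simulators in $O\big(kWH^{1+1/k}\log(H|\Gamma|)\big)$ steps.*

**Lemma 5.** *On a problem in $\mathcal P(\nu,\rho,1,C)$, with $W\ge C$:*

- *"too small at $s$" implies $\tau_s<\nu\rho^s$;*
- *"too large at $s$" implies $\tau_s>1.09\,\nu\rho^s$;*
- *"done" implies that $a^\star_H$ has been seen.*

**Theorem 3 (Scale-free planning).** *There is a deterministic planner, with inputs $n\ge3$, $k$, $A$, and $\gamma$ only, that is invariant under rescaling of the rewards and has the following guarantee. For some $c=c(\rho)$, it satisfies $r_n\le\nu\rho^H$ on $\mathcal P(\nu,\rho,1,C)$ whenever $H\ge2+\log_2C$ and*
$$n\ \ge\ c\,k\,CH^{1+1/k}\log^4n.$$

The proofs are in Appendix C.

## 6 Fixed width, noisy rewards

When $C$ is a constant, a simpler scale-free planner avoids all factors of $\log n$ and tolerates noise. Assume that every observed reward is within an unknown $b\ge0$ of its mean. We compute $\hat u$ from the first observation of each edge and use it in place of $u$.

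> $\mathrm{Beam}_0(x)$: **return** the at most $W$ children of $x$ with the largest $\hat u$.
>
> $\mathrm{Beam}_j(x)$: set $F=\{x\}$ and repeat the following $q$ times.
>
> 1. For each $y\in F$, walk simulator $j$ from $x$ to $y$ and call $\mathrm{Beam}_{j-1}(y)$.
> 2. Replace $F$ by the at most $W$ returned nodes with the largest $\hat u$.
>
> Then **return** $F$.

*Figure 3. Nested beam search. The outer call is $\mathrm{Beam}_k(\emptyset)$. For $j<k$, simulator $j+1$ stays at $x$.*

**Theorem 4 (Low noise).** *There is a deterministic planner, with inputs $n$, $k$, $A$, and $\gamma$ only, such that on $\mathcal P(\nu,\rho,1,C)$,*
$$r_n\le\nu\rho^{h}+\frac{4b}{1-\gamma}\qquad\text{with }h=\big\lfloor c\,n^{k/(k+1)}\big\rfloor,$$
*where $c=c(k,C)>0$. If $C\le k+1$, the bound also holds with $h=\lfloor n/(2kK)\rfloor$.*

The proof is in Appendix D.

**A sharp threshold.** Let $b=0$, $\rho<1/3$, and fix $k$ and $C\ge2$. Lemma 2 applied to a single path gives $n_k(H)\ge H-g$. Together with Theorems 1 and 4, this yields
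$$n_k(H)=\begin{cases}\Theta(H)&\text{if }k\ge C-1,\\ \Theta(H^{1+1/k})&\text{if }k\le C-2.\end{cases}$$

**The intermediate noise regime.** Bartlett et al. (2019) have a regime with $b\le\nu\rho^{\tilde\Omega(\sqrt n)}$ in which their free-access rate is $\rho^{\tilde\Omega(\sqrt n)}$. They state that resets turn this exponent into $n^{1/3}$. By Theorem 4, one simulator retains the exponent $\tilde\Omega(\sqrt n)$ at this noise level.

**What remains open.** We have not determined the best power of $k$ in Theorem 1 or of $\log n$ in Theorem 3. We also do not determine the exact cost of limited storage under high noise.

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.** We start with an observation. Suppose that a downward path holds no simulator at some time, and that its last node is occupied later. Then every edge of the path is traversed by a step in between. Indeed, an empty nonroot node can next become occupied only by a step from its parent, and we apply this fact upward from the last node.

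Consider the moment when a leaf $z$ is first opened. Let $\{z\}=T_0\subset T_1\subset\dots\subset T_k$, with $T_j\in\mathcal G_j$. The $k$ sets $T_j\setminus T_{j-1}$ are disjoint and do not contain $z$. One simulator is at $z$, so one of these sets holds no simulator. We call the least such $j$ the *type* of $z$.

Fix $j\ge1$ and a tree $T\in\mathcal G_j$ with at least one opened leaf. List its opened leaves in order of first opening. Cut the list into maximal *runs* that stay in one member of $\mathcal G_{j-1}$, and *mark* a run if it contains a leaf of type $j$. Each run has at most $m_{j-1}$ leaves.

Call an edge of $T$ an *own edge* if it is not inside a member of $\mathcal G_{j-1}$. Every path from the root of $T$ to a leaf has at least $qm_{j-1}$ own edges. One such path has been traversed by the start of the first run.

Now suppose that a marked run, lying in $T'\in\mathcal G_{j-1}$, is followed by another run. The path from the root of $T$ to the first leaf of that next run lies in $T\setminus T'$. This set was empty at some moment during the marked run. By the observation, the whole path is traversed between the starts of the two runs.

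These time windows are disjoint, and at most one marked run has no successor. So there are at least as many traversals as marked runs. The steps on own edges of $T$ therefore number at least $q$ times its leaves of type $j$. Own edges are disjoint across all pairs $(j,T)$, and summing proves the lemma. ∎

**Proof of Lemma 2.**

*Step 1) The problems.* States are action sequences. Let $\mathcal L$ be the union of the skeleton and the path $0^\infty$.

In the base problem, an edge from depth $t$ into a node of $\mathcal L$ has discounted reward $(1-\eta)\nu(1-\rho)\rho^t$. All other edges have reward $0$.

For each leaf $z$ of the skeleton, problem $P_z$ differs from the base problem only on the ray $z0^\infty$ below $z$. There, the edge leaving depth $t$ has discounted reward $\nu(1-\rho)\rho^t$.

Since $\rho\le\gamma$, all undiscounted rewards lie in $[0,\nu]$. Summing the geometric series gives condition 1 of Definition 1. The optimal value is $(1-\eta)\nu$ in the base problem and $(1-\eta)\nu+\eta\nu\rho^{h(z)}$ in $P_z$.

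*Step 2) The branching factor.* Call a node *live* if it is in $\mathcal L$ or, in $P_z$, on the added ray. Let $a$ have depth $h$, and let its longest live prefix have depth $s$. In each problem,
$$v^\star-u(a)\ge(1-\eta)\nu\rho^s.$$
As $1-\eta>3\rho^{d+1}$, a near-optimal node has $s\ge h-d$. It therefore has a live prefix at depth $t=\max(h-d,0)$.

In the base problem, and in $P_z$ when $h<h(z)+g$, depth $t$ has at most $1+w_t$ live nodes. So depth $h$ has at most $K^d(1+w_t)\le C\kappa^h$ near-optimal nodes.

In $P_z$ with $h\ge h(z)+g$, a node that does not descend from $z$ satisfies $v^\star-u(a)\ge\eta\nu\rho^{h(z)}>3\nu\rho^h$. The live prefix of a near-optimal node is then on the ray, which leaves at most $K^d$ such nodes. Hence all the problems belong to the class.

*Step 3) The regret.* Put $\delta=\eta\nu\rho^{H-g}$. In the base problem, every action other than $0$ has regret at least $\delta$. In $P_z$, action $0$ has regret at least $\delta$.

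Draw $z$ uniformly, and run the planner on both problems with the same internal randomness. With probability at least $1/2$, the base run does not open $z$. The two runs then coincide, and their common output has regret at least $\delta$ in one of the two problems. Thus some problem has $\mathbb Er_n\ge\delta/4>\nu\rho^H$. ∎

**Proof of Lemma 3.** By induction, a round of level $j$ costs at most $L_j+(L_j/L_{j-1})(j-1)L_{j-1}=jL_j$ steps.

Call a round *useful* if its block contains an unopened node of $S$ when it starts. Let $U_j$ be the total number of useful rounds of level $j$. The set $S$ is prefix-closed and the top of the block is open, so the block of a useful round has a frontier node in $S$. As $S$ is an initial segment, the selected node is in $S$, and so is the top of $Y$.

A useful round of level $1$ opens a new node of $S$, so $U_1\le Z_0(S)$. In a useful round of level $j\ge2$, either all $L_j/L_{j-1}$ inner rounds are useful, or the round finishes opening $S\cap Y$. The latter happens at most once for each $Y$. Hence
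$$L_jU_j\le L_{j-1}U_{j-1}+L_jZ_{j-1}(S).$$
All rounds of level $k$ are useful until $S$ is open. They cost at most $kL_kU_k\le k\sum_jL_jZ_{j-1}(S)$. ∎

## B Proofs of Theorem 1 and Theorem 2

**Step 1) The upper bounds.** Use the key and the order of Section 5 with $\tau_t=\nu\rho^t$. The set $S=\{a:h(a)<H,\ B(a)\ge v^\star\}$ is an initial segment. Its nodes are near-optimal, and it contains $a^\star_{H-1}$. It therefore suffices to open $S$.

*Case $\kappa=1$.* We use the following *standard schedule*. Let $q=\lceil H^{1/k}\rceil$, and let $k'$ be the least integer with $q^{k'}\ge H$. Use only $k'\le\min(k,\lceil\log_2H\rceil)$ simulators, with $L_j=q^j$. If a set $S$ has at most $W$ nodes per depth, then for $j\le k'$,
$$L_jZ_{j-1}(S)\le q^jW\lceil H/q^{j-1}\rceil\le2qWH\le4WH^{1+1/k}.\tag{1}$$
Lemma 3 with $W=C$ gives the upper bound of Theorem 1.

*Case $\kappa>1$.* Let $L_k$ be the least power of two that is at least $H$. For $j=k,\dots,2$, let $L_{j-1}$ be the least power of two that is at least $\log_\kappa L_j$. For large $H$, each of these numbers divides the next, and $L_1=O(\log^{(k-1)}H)$. Summing over the cuts gives
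$$Z_j(S)\le1+\frac{C\kappa^{H-L_j}}{1-1/\kappa}.$$
Since $L_j\kappa^{-L_{j-1}}\le1$ for $j\ge2$, Lemma 3 gives a cost of $O(H+\kappa^HL_1)$, as required.

**Step 2) The lower bound for $\kappa=1$.** We build nested combs. For an integer $q\ge1$, put $\lambda_j=(g+j)q^j$, so that $\lambda_j=q^j+q\lambda_{j-1}$.

The comb $Q_0$ is a single node. The comb $Q_j$ consists of a path, called its *spine*, and $q$ copies of $Q_{j-1}$, called its *teeth*. For $i=0,\dots,q-1$, the root of tooth $i$ is an off-spine child of a spine node, and it lies at distance $q^j+i\lambda_{j-1}$ from the root of $Q_j$. The spine ends at the parent of the last tooth.

By induction, $Q_j$ has $q^j$ leaves, and after padding it occupies relative depths in $[0,\lambda_j)$. Distinct padded teeth thus occupy disjoint ranges of depths. It follows that $Q_j$ has padded width at most $j+1$. This remains true if we add more teeth to $Q_k$ with the same spacing.

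Set
$$M=\Big\lfloor\frac{CK^{-d}-1}{k+1}\Big\rfloor\ge\frac{C}{2(k+2)K^d},\qquad q=\Big\lfloor\Big(\frac{H}{2(g+k)}\Big)^{1/k}\Big\rfloor.$$
If $c$ is small enough, the condition on $H$ ensures $q\ge1$ and $1+\lceil\log_2M\rceil+g\le H/2$. Since $g+k\le(g+1)^k$, we have $q\ge H^{1/k}/(4(g+1))$.

Give $Q_k$ the largest number $p$ of teeth such that $q^k+p\lambda_{k-1}\le H/2$. We have $p\ge q\ge1$ and $q^k\le H/4$, so $p\lambda_{k-1}\ge H/8$. This comb has $pq^{k-1}\ge H/(8(g+k))$ leaves.

The skeleton starts with action $1$ and continues with a binary tree that has $M$ leaves, all at relative depth $\lceil\log_2M\rceil$. Each of these is the root of a copy of the comb. The skeleton has depth at most $H-g$ and padded width at most $M(k+1)\le CK^{-d}-1$.

Apply Lemma 1 with $\mathcal G_j$ the copies of $Q_j$ and $m_{j-1}=q^{j-1}$. By Lemma 2,
$$n_k(H)\ \ge\ \frac{qMH}{16(g+k)}\ \ge\ \frac{CH^{1+1/k}}{128\,(g+1)(g+k)(k+2)K^d}.$$
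This completes the proof of Theorem 1.

**Step 3) The lower bound for $\kappa>1$.** Write $\kappa=K^\omega$ and $D=H-g$. Take the skeleton of depth $D$ that has $K^{\lfloor\omega(t-1)\rfloor}$ nodes at each depth $1\le t\le D$, where all nodes of one depth have equally many children. Its padded width is at most $\kappa^t$, and it has at least $\kappa^{D-1}/K$ leaves. A full subtree of height $\ell\le D-1$ has at most $K\kappa^\ell$ leaves.

For an integer $q\ge1$, define
$$\ell_0=0,\qquad m_j=\lceil K\kappa^{\ell_j}\rceil,\qquad\ell_{j+1}=\ell_j+qm_j.$$
Then $\ell_1=qK$, and $\log\ell_{j+1}=\Theta(\ell_j)$ for $j\ge1$ as $q\to\infty$. The largest $q$ with $\ell_k\le D-1$ is therefore $\Theta(\log^{(k-1)}H)$.

Let $\mathcal G_j$ be the full subtrees of height $\ell_j$. Lemmas 1 and 2 give $n_k(H)\ge q\kappa^{D-1}/(2K)$, which proves Theorem 2. ∎

## C Proofs of Lemmas 4 and 5 and Theorem 3

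**Proof of Lemma 4.** We use the standard schedule, with $k'$ levels.

*Step 1) Finding $\theta^\star$.* Let $S$ be the shortest initial segment of the order that has $W+1$ nodes at some depth. Its last node has key $\theta^\star$. By Lemma 3 and (1), running Figure 1 for at most $4k'^2(W+1)H^{1+1/k}$ steps opens $S$. Since $S$ is also an initial segment of the opened nodes, the planner can identify it and read off $\theta^\star$. It then knows $\Gamma$.

*Step 2) Sweeps.* Suppose that some nodes are declared *admissible*, and that a node may lose this status but never gain it. A *sweep* starts afresh, treating only the root as open, and processes the top-level block as follows. While a $j$-block has an admissible frontier node, it walks simulator $j$ to the top of the $(j-1)$-block containing that node and processes that block recursively.

A sweep opens only admissible nodes. It opens every prefix-closed set of nodes that stay admissible throughout. A finished block never regains an admissible frontier node, so each block is entered at most once. By (1), a sweep that opens at most $2W$ nodes per depth costs at most $8k'WH^{1+1/k}$.

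*Step 3) Simultaneous bisection.* For any $\psi$, we have $\theta_t\le\psi$ exactly when no depth $s\le t$ has more than $W$ keys above $\psi$. We locate all the $\phi_t$ at once, using the same bisection scheme on $\Gamma$ for every $t$.

At each stage, depth $t$ holds an interval $I_t\subseteq\Gamma$ containing $\phi_t$. Let $\psi_t\in I_t$ be its test point, and let $\psi_t^+=\max I_t$. For $s\le t$, either $I_s=I_t$ or $I_s$ lies entirely below $I_t$.

Run one sweep. Call $t$ *closed* once this sweep has seen more than $W$ keys above $\psi_t$ at a single depth $s\le t$. A node of depth $t$ is admissible if its key exceeds $\psi_t^+$, or if its key exceeds $\psi_t$ and $t$ is not closed. Each of these two rules accounts for at most $W$ openings at depth $t$.

If $t$ is closed at the end, then $\theta_t>\psi_t$. Suppose that it is not, and consider a node of depth $s\le t$ with key above $\psi_t$. If $I_s=I_t$, then $s$ is not closed either. Otherwise the key exceeds $\psi_s^+$. In both cases the node was admissible throughout. These nodes form a prefix-closed set, so all of them were seen, and hence $\theta_t\le\psi_t$.

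One sweep thus answers the comparison for every $t$, and $\lceil\log_2|\Gamma|\rceil$ sweeps determine all the $\phi_t$. A final sweep opens the nodes with $B(a)>\phi_{h(a)}$, which form a prefix-closed set with at most $W$ nodes per depth. Adding the costs and using $k'^2=O(k\log H)$ proves the lemma. ∎

**Proof of Lemma 5.** The first claim follows from $u(a)\le v(y)\le u(y)+\nu\rho^{h(y)}$. From now on, assume that the test passes its step 2. Then $B(a)\ge u(a)$ for every seen node.

*Step 1) The main inequality.* Let $s$ be a depth at which $\theta_s=\zeta_s$ is finite, and put $\Delta_s=v^\star-\phi_s$. Among the $W+1>C$ nodes with the largest keys at depth $s$, one is not near-optimal. Therefore
$$\theta_s<v^\star-3\nu\rho^s+\tau_s.$$
The number $\theta^\star$ is the key of a node of depth at least $s$, so $\theta^\star\le v^\star+\tau_s$. All keys lie in $(0,\tau_0]$, so the finite points of $\Gamma$ extend below $\theta_s$. The spacing of the grid then gives
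$$\phi_s-\theta_s\le\varepsilon+\tfrac1{16}(\theta^\star-\phi_s)\le\tfrac1{16}(\Delta_s+2\tau_s).$$
Combining the two displays,
$$3\nu\rho^s<\tfrac{17}{16}\Delta_s+\tfrac98\tau_s.\tag{2}$$

*Step 2) The optimal path survives until the first crowded depth.* Suppose that $t<H$, that $a^\star_t$ is seen, and that no depth up to $t$ is crowded. We show that $a^\star_t$ is opened. This is clear if $\phi_t=-\infty$.

Otherwise, choose $s\le t$ with $\zeta_s=\theta_t$. Then $\theta_s=\zeta_s$ and $\phi_s=\phi_t$. As $s$ is not crowded and $M_s\le v^\star$, we have $\tau_s<\frac53\Delta_s$. By (2), $3\nu\rho^s<\frac{47}{16}\Delta_s$, so $\Delta_s>\nu\rho^s$. Hence
$$B(a^\star_t)\ge u(a^\star_t)\ge v^\star-\nu\rho^s>\phi_t,$$
and $a^\star_t$ is opened. By induction, $a^\star_t$ is seen whenever no depth less than $t$ is crowded. Taking $t=H$ proves the third claim.

*Step 3) The first crowded depth.* Let $t$ be this depth. Then $\phi_t$ is finite, and we can choose $s\le t$ with $\zeta_s=\theta_t$. Since $M_s\le M_t$, $\phi_s=\phi_t$, and $\tau_s\ge\tau_t$, depth $s$ is crowded too. Thus $s=t$, and (2) applies at $t$.

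By Step 2, $M_t\ge v^\star-\nu\rho^t$, so $\Delta_t\le\nu\rho^t+\frac35\tau_t$. Substituting in (2) gives $\tau_t>\frac{155}{141}\nu\rho^t>1.09\,\nu\rho^t$. ∎

**Proof of Theorem 3.** We first describe a run with given $W$ and $H$, and analyze it when $C\le W<K^{H-1}$.

*Step 1) A reference scale.* Let $t_0<H$ be the least integer with $K^{t_0}>W$. Open all nodes of depth $t_0-1$, which costs at most $WH$ steps. Let $\sigma$ be the largest $u$ at depth $t_0$.

Some node of depth $t_0$ is not near-optimal and has $u\ge0$, so $v^\star>3\nu\rho^{t_0}$. Since $v^\star-\nu\rho^{t_0}\le\sigma\le v^\star\le\nu$, we get $\nu\rho^H\le\sigma\le\nu$.

*Step 2) Halving.* Give $(\alpha,\beta)\in(0,\infty)^2$ the probability density $(1+\alpha)^{-2}(1+\beta)^{-2}$. The pair $(\alpha,\beta)$ represents the tolerance $t\mapsto\sigma e^{\alpha-\beta t}$. Maintain a convex region $\mathcal V$, initially the whole quadrant.

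Let $\tau_t$ be the median of $\sigma e^{\alpha-\beta t}$ on $\mathcal V$. This sequence is nonincreasing, and we test it. On *too small at $s$*, keep the pairs whose tolerance at $s$ is above $\tau_s$. On *too large at $s$*, keep those whose tolerance at $s$ is below $\tau_s$. Repeat until the answer is *done*. Each failed test halves the mass of $\mathcal V$.

Consider the rectangle
$$\alpha-\log(\nu/\sigma)\in\big[\tfrac1{64},\tfrac1{16}\big],\qquad\beta-\log(1/\rho)\in\big[0,\tfrac1{64H}\big].$$
For all $t\le H$, its tolerances lie between $\nu\rho^t$ and $e^{1/16}\nu\rho^t<1.09\,\nu\rho^t$. By Lemma 5, none of its points is ever removed. By Step 1, its mass is $\mu\ge c'(\rho)H^{-3}$. So the run ends with *done* after at most $1+\log_2(1/\mu)$ tests.

*Step 3) The budget.* The set where $\max(\alpha,\beta)>4/\mu$ has mass less than $\mu/2$, while $\mathcal V$ has mass at least $\mu$. Every median therefore satisfies $|\log(\tau_t/\sigma)|\le4H/\mu$, which gives $|\Gamma|=O(H/\mu)$. By Lemma 4, the run sees $a^\star_H$ within $O_\rho(kWH^{1+1/k}\log^2H)$ steps.

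The planner performs one run for each pair $(W,H')$ of powers of two that are at most $n$ and satisfy $W<K^{H'-1}$. It stops each run after $\lfloor n/(1+\log_2n)^2\rfloor$ steps, or as soon as it finds $\sigma=0$.

For $H$ as in the theorem, take $W\in[C,2C)$ and $H'\in[H,2H)$. This pair satisfies $W<K^{H'-1}$. If $c$ is large enough, its run is performed and completed, so $r_n\le\nu\rho^H$. Finally, rescaling the rewards rescales $\sigma$ and all tolerances, and leaves every decision unchanged. ∎

## D Proof of Theorem 4

Put $\bar b=b/(1-\gamma)$, so that $|\hat u-u|\le\bar b$ on all seen nodes. For a target depth $h\ge1$, let $t_1$ be the smaller of $h$ and the first $t\ge1$ with $\nu\rho^t<\bar b$. If $a^\star_{t_1}$ is seen, then
$$r_n\le\nu\rho^{t_1}+2\bar b\le\nu\rho^h+3\bar b.\tag{3}$$
For $1\le t<t_1$, a node $a$ of depth $t$ with $\hat u(a)\ge\hat u(a^\star_t)$ satisfies
$$u(a)\ge v^\star-\nu\rho^t-2\bar b\ge v^\star-3\nu\rho^t.\tag{4}$$
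Such a node is near-optimal. Therefore $a^\star_t$ survives every selection of width $W\ge C$ in which it takes part.

**Step 1) The first half of the budget.** The cost $c_j$ of $\mathrm{Beam}_j$ satisfies $c_0=0$ and $c_j\le qW(q^j+c_{j-1})$. Hence $c_k\le kW^kq^{k+1}$.

Let $W\ge C$ and $h=q^k$. We claim that, for $s<t_1$, a call $\mathrm{Beam}_j(a^\star_s)$ sees the optimal prefix of length $\min(s+q^j,t_1)$, and returns it if $s+q^j<t_1$. For $j=0$, this follows from (4). For $j\ge1$, apply the induction hypothesis and (4) to each of the $q$ repetitions in turn. Thus $\mathrm{Beam}_k(\emptyset)$ sees $a^\star_{t_1}$.

For each $i\ge1$, run this search with $W=2^i$ and the largest integer $q$ such that $kW^kq^{k+1}\le n/(2i(i+1))$. Skip the run if $q=0$. These runs cost at most $n/2$ in total.

For $i=\max(1,\lceil\log_2C\rceil)$, we have $q^k\ge\lfloor c\,n^{k/(k+1)}\rfloor$ for some $c=c(k,C)>0$. Inequality (3) gives the first claim, which is trivial when this floor is zero.

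**Step 2) The second half of the budget.** Below each first action separately, run an ordinary beam search of width $k$ to depth $h=\lfloor n/(2kK)\rfloor$, keeping a simulator on each node of the beam. To advance the beam, retain one simulator at each parent that is needed, and overwrite spare simulators until every selected child has its own simulator at its parent. Then step them. Each depth costs at most $k$ steps, so the total is at most $n/2$.

Assume that $C\le k+1$ and $h\ge1$. If $a^\star_{t_1}$ is seen, (3) applies. Otherwise, some $a^\star_t$ with $t<t_1$ is seen and then dropped from its beam. By (4), this node and the $k$ retained nodes are near-optimal. As $C\le k+1$, they are the only near-optimal nodes of depth $t$, and they all start with $a^\star_1$.

By smoothness, every other first action then has value less than $v^\star-2\nu\rho^t$. The recommended action has value at least $u(a^\star_t)-2\bar b\ge v^\star-\nu\rho^t-2\bar b$. So either it is $a^\star_1$ and $r_n=0$, or $\nu\rho^t<2\bar b$ and $r_n<4\bar b$. ∎
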